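# Lower bounds for the concentration of statistics with a given linear part

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbb T$ be a statistic of independent observations whose linear part has variance one and whose second order differences have total mean square at most $\delta^2\le1$. For any prescribed laws of the linear summands we construct a U-statistic of this kind with an atom of order at least $\Pi(\delta)$, an explicit functional of their characteristic functions. If $\delta$ is at least the Lyapunov ratio, the example is extremal: the largest possible value of the concentration function at $\lambda\le1$ is $\lambda+\Pi(\delta)$, up to absolute constants. If moreover $\delta\to0$, then $\Pi(\delta)$ is the exact threshold for a uniform local limit theorem. Applications concern lattice laws, Cramér's condition, laws with finitely many atoms and regression weights.

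*Key words and phrases:* Concentration function, lower bounds, Hoeffding decomposition, U-statistics, local limit theorem, Diophantine approximation.

*A.M.S. classification:* 62E20, 60E15.

## 1 Introduction and results

Consider a square integrable statistic $\mathbb T=\mathbb T(X_1,\dots,X_n)$ of $n\ge2$ independent observations with values in some measurable space, and its concentration function
$$Q(\mathbb T,\lambda):=\sup_x\mathbb P(x\le\mathbb T\le x+\lambda),\qquad\lambda\ge0.$$
Let $\mathbb T=\sum_{A\subset\{1,\dots,n\}}T_A$ be the decomposition of Hoeffding (1948). Thus $T_A$ depends on the $X_j$, $j\in A$, and has mean zero in each of them. We normalize so that $\mathbb E\,\mathbb T=0$ and the linear part $\mathbb T_1:=\sum_jT_j$ has variance one. Put
$$\beta:=\sum_j\mathbb E|T_j|^3,\qquad\Delta^2:=\sum_A\binom{|A|}2\mathbb E\,T_A^2=\sum_{j<k}\mathbb E|D_jD_k\mathbb T|^2,$$
where $D_j$ subtracts the average over $X_j$. Alberink and Bentkus (1999) proved that, with an absolute constant $c$,
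$$Q(\mathbb T,\lambda)\le c\max\{\lambda,\beta,\Delta^2\}.\tag{1}$$

For the usual statistics both $\beta$ and $\Delta$ are of order $n^{-1/2}$. Then (1) charges $n^{-1/2}$ to the linear part and only $n^{-1}$ to everything else. The first amount is needed for lattice sums, but many sums are far less concentrated. One may therefore hope to replace $\beta$ by $Q(\mathbb T_1,\lambda)$. We shall see that this is false. Our aim is to find, for each given linear part, the quantity that can be put on the right side of (1).

The earlier general results known to us are of two kinds. Those of the first kind stop at the scale $n^{-1/2}$ of a single summand. They include the Berry–Esseen bounds of Chen and Shao (2007), Bentkus, Jing and Zhou (2009) and Jing, Liu, Wang and Zhou (2026), and the small interval estimates of Fox, Kwan and Sauermann (2021) and Schein (2026). Those of the second kind go below this scale, for symmetric statistics of i.i.d. samples, under Cramér's condition and further moment assumptions: see Bentkus, Götze and van Zwet (1997) and Bloznelis and Götze (2022). For sums, bounds in terms of the distance to a lattice were given by Friedland and Sodin (2007) and Rudelson and Vershynin (2008).

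The closest lower bound is an example of Götze and van Zwet, given as Theorem 1.4 in Bentkus, Götze and van Zwet (1997). There the quadratic part of a U-statistic rounds a sum of uniform variables to a lattice of span $n^{-1}$. We borrow this idea of rounding. We apply it to every linear part and every span, and prove that in the range described below no other mechanism gives more.

The results are stated in the rest of this section and proved in Section 2. In Section 3 we evaluate them for several linear parts. We write $b_1\ll b_2$ if $b_1\le cb_2$ with an absolute constant $c$, and $b_1\asymp b_2$ if also $b_2\ll b_1$. A subscript indicates what else the constant may depend on.

We begin with symmetric statistics of i.i.d. samples, for which it is customary to use
$$\tilde\Delta_2^2:=n^3\,\mathbb E|D_1D_2\mathbb T|^2=2n^2(n-1)^{-1}\Delta^2.$$
Fix a random variable $\xi$ with mean zero, variance one and characteristic function $f$. Let $Q_n(\lambda)$ be the supremum of $Q(\mathbb T,\lambda)$ over all such statistics, on all sample spaces, for which $n^{1/2}T_1$ is distributed as $\xi$ and $\tilde\Delta_2^2\le1$. Set
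$$\Pi_n:=n^{-1/2}\sup_{u\ge n^{-1/2}}\frac{u}{u^2+n(1-|f(u)|)}.$$

**Theorem 1.1.** *For all $n\ge2$ and $0\le\lambda\le1$,*
$$\lambda+\Pi_n\ \ll\ Q_n(\lambda)\ \ll_\xi\ \lambda+\Pi_n.$$

For instance, let $\xi$ be a standardized uniform variable on $\{0,1,\sqrt2\}$. Then $Q(\mathbb T_1,n^{-1})=O(n^{-1})$, and (1) gives $Q_n(n^{-1})=O(n^{-1/2})$. The true order of $Q_n(n^{-1})$ is $n^{-3/4}$ (Corollary 3.2).

In the main result neither symmetry nor identical distributions are assumed. Let $F=(F_1,\dots,F_n)$ be centered laws whose variances add up to one, with characteristic functions $f_j$. For $\delta>0$ let $\mathcal C(F,\delta)$ be the class of all statistics, on all sample spaces, such that $T_j$ has law $F_j$ for each $j$ and $\Delta\le\delta$. Define
$$\psi(t):=\sum_{j=1}^n\big(1-|f_j(t)|\big),\qquad\Pi(\delta):=\sup_{t\ge1}\frac{\delta^2t}{\delta^2t^2+\psi(t)}.\tag{2}$$
Let $\beta_0$ be the smallest positive number such that
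$$\psi(t)\ge t^2/6\quad\text{for }|t|\le1/\beta_0.\tag{3}$$
This number is finite even if third moments do not exist, and $\beta_0\le\beta$ (Lemma 2.1).

**Theorem 1.2.** *(i) For every $F$ and $\delta>0$, the class $\mathcal C(F,\delta)$ contains a U-statistic of order 2 (that is, $T_A=0$ for $|A|\ge3$) with*
$$Q(\mathbb T,0)\ge\Pi(\delta)/2000.$$
*If the $F_j$ are equal, it is a symmetric statistic of an i.i.d. sample.*

*(ii) If $\delta\ge\beta_0$, then $Q(\mathbb T,\lambda)\ll\lambda+\Pi(\delta)$ for all $\mathbb T\in\mathcal C(F,\delta)$ and $\lambda\ge0$.*

*Consequently, for $\beta_0\le\delta\le1$ and $0\le\lambda\le1$,*
$$\sup_{\mathbb T\in\mathcal C(F,\delta)}Q(\mathbb T,\lambda)\ \asymp\ \lambda+\Pi(\delta).\tag{4}$$

Since $\Pi(\delta)\le\max\{\beta_0,6\delta^2\}$, part (ii) with $\delta=\max\{\beta_0,\Delta\}$ contains (1). By (4) it cannot be improved for any $F$, apart from the constant. In particular, components of order three and higher never increase the order of the worst case in this range.

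The same quantity marks the scale at which the normal density $\varphi$ starts to describe the whole class.

**Theorem 1.3.** *Let $F$, $\delta$ and $\lambda>0$ depend on $n$, with $\beta_0\le\delta\to0$ and $\lambda\to0$. Suppose that $F_1*\dots*F_n$ converges weakly to the standard normal law, which is automatic if $\beta\le\delta$. Then*
$$\sup_{\mathbb T\in\mathcal C(F,\delta)}\ \sup_x\big|\lambda^{-1}\mathbb P(x\le\mathbb T\le x+\lambda)-\varphi(x)\big|\to0\tag{5}$$
*if and only if $\lambda/\Pi(\delta)\to\infty$.*

The restriction on $\delta$ in (4) cannot be dropped.

**Proposition 1.4.** *For every $F$ and $0<\delta\le1$, some $\mathbb T\in\mathcal C(F,\delta)$ has $Q(\mathbb T,0)\ge\frac1{16}(\delta/n)^{2/3}$. If all $F_j$ equal $N(0,1/n)$, so that $\beta_0\asymp n^{-1/2}$, and $\delta\le n^{-1/2}$, this is $\gg(\delta n^{1/2})^{-1/3}\,\Pi(\delta)$.*

We do not determine the worst case when $\delta/\beta_0\to0$. Note also that our results, like (1), concern bounds that are uniform over a class. The extremal kernels depend on $n$, and their observations carry auxiliary coordinates.

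Throughout, $e\{y\}:=\exp\{iy\}$, and $I\{\cdot\}$ denotes an indicator.

## 2 Proofs of the Theorems

### 2.1 Auxiliary inequalities

For a real random variable $U$ let $N(U):=(1-|\mathbb E\,e\{U\}|)^{1/2}$. Then
$$2N(U)^2=\min_\theta\mathbb E|e\{U-\theta\}-1|^2.$$
Hence, for any joint distribution of $U$ and $V$,
$$N(U\pm V)\le N(U)+N(V),\qquad N(V)^2\le\tfrac12\operatorname{var}V.\tag{6}$$
In particular $\psi^{1/2}$ is even and subadditive, and $\psi(t)\le t^2/2$.

**Lemma 2.1.** *We have $\beta_0\le\beta$ and, for $M\ge1$,*
$$\Pi(\delta)\le\Pi(M\delta)\le M^2\Pi(\delta),\qquad\Pi(\delta)\le\max\{\beta_0,6\delta^2\}.\tag{7}$$
*If $\psi(t)\ge c\min\{t^2,n\}$ for $1\le t<t^*$, where $c>0$ and $t^*\le\infty$, then*
$$\Pi(\delta)\ll_c\delta^2+\delta n^{-1/2}+1/t^*.\tag{8}$$

*Proof of Lemma 2.1.* Let $U,U'$ be independent with law $F_j$. Then
$$\mathbb E|U-U'|^3\le\mathbb E(U-U')^2(|U|+|U'|)\le4\,\mathbb E|U|^3,$$
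so that
$$1-|f_j(t)|\ge\tfrac12\mathbb E\big(1-\cos t(U-U')\big)\ge\tfrac12t^2\,\mathbb EU^2-\tfrac13|t|^3\,\mathbb E|U|^3.$$
Summing over $j$ gives $\beta_0\le\beta$. The first part of (7) is clear from (2). The other claims hold because the ratio in (2) is bounded by each of $1/t$, $\delta^2t/\psi(t)$ and $\delta\psi(t)^{-1/2}$. □

**Lemma 2.2.** *Suppose that*
$$\delta\ge\beta_0,\qquad1\le a\le1/(2\Pi(\delta)).\tag{9}$$
*Then*
$$a\delta^2|t|\le\psi(t)+\tfrac12\quad\text{for }|t|\le a,\tag{10}$$
*and the integrals $J(p):=\int_0^a\exp\{-p\psi(t)/16\}\,dt$ satisfy*
$$\sum_{l\ge0}\big(2^{-l}J(2^{-l})\big)^{1/2}\ll1.\tag{11}$$

*Proof of Lemma 2.2.* For $1\le t\le a$ we have $\delta^2t^2+\psi(t)\ge2a\delta^2t$, and hence $\psi(t)\ge a\delta^2t$. At $t=1$ this gives $a\delta^2\le\frac12$, and (10) follows.

For (11) we use subadditivity, in the spirit of Halász (1977). Cover $[0,a]$ by the intervals $[r/\beta_0,(r+1)/\beta_0]\cap[0,a]$, with integers $0\le r\le a\beta_0\le a\delta$. Let $t_r$ minimize $\psi$ on the $r$th interval. For $t$ in that interval, (3), (6) and (10) give
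$$\tfrac16(t-t_r)^2\le\psi(t-t_r)\le4\psi(t),\qquad\psi(t)\ge a\delta r-\tfrac12.$$
Averaging these two lower bounds for $\psi(t)$, we find for $0<p\le1$ that
$$pJ(p)\ll p^{1/2}\sum_{0\le r\le a\delta}\exp\{-pa\delta r/32\}\ll p^{1/2}+\min\{z,z^{-1}\},\qquad z:=a\delta p^{1/2}.$$
So the sum in (11) is dominated by three geometric series, each with an absolutely bounded sum. □

**Lemma 2.3.** *Let $(L_j,H_j)$, $1\le j\le n$, be independent pairs of real random variables with $\mathbb EH_j^2<\infty$. Put $L:=\sum L_j$, $H:=\sum H_j$ and $\Psi:=\sum N(L_j)^2$. Then*
$$|\mathbb E\,H^re\{L\}|\ll(\mathbb EH^2)^{r/2}\exp\{-\Psi/2\},\qquad r=0,1,2.$$

*Proof of Lemma 2.3.* Write $H=\mu+\sum\bar H_j$ with centered $\bar H_j$. Let $\sigma^2:=\operatorname{var}H$ and $g_j:=\mathbb E\,e\{L_j\}$. Since $\mathbb E|e\{L_j\}-g_j|^2\le2N(L_j)^2$, the Cauchy–Schwarz inequality gives
$$\sum_j|\mathbb E\,\bar H_je\{L_j\}|\le\sigma(2\Psi)^{1/2}.$$
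The product of the $|g_j|$, with at most two factors omitted, does not exceed $\exp\{2-\Psi\}$. Expand $H^r$ and use independence. For $r=0,1,2$ this bounds the left side by $\exp\{2-\Psi\}$ times
$$1,\qquad|\mu|+\sigma(2\Psi)^{1/2},\qquad\big(|\mu|+\sigma(2\Psi)^{1/2}\big)^2+\sigma^2$$
respectively, and the claim follows. □

We shall also use the inequality of Glaeser (1963). If $h\in C^2(\mathbb R)$, $h\ge0$ and $|h''|\le C$ on the whole line, then
$$\big|h(1)^{1/2}-h(0)^{1/2}\big|^2\le C/2.\tag{12}$$
Indeed, $0\le h(\theta)\le h(0)+h'(0)\theta+C\theta^2/2$ for all $\theta$, so $h'(0)^2\le2Ch(0)$. Thus $h(1)\le(h(0)^{1/2}+(C/2)^{1/2})^2$, and the points 0 and 1 may be interchanged.

### 2.2 The examples

*Proof of Theorem 1.2 (i).* Fix $t\ge1$, and let $\xi_j$ be independent with laws $F_j$. We first round their sum to a lattice. Choose $\theta_j$ with $f_j(t)=|f_j(t)|e\{\theta_j\}$, and let $\omega_j\in(-\pi,\pi]$ be congruent to $t\xi_j-\theta_j$ modulo $2\pi$. Then
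$$\mathbb E\,\omega_j^2\le\tfrac12\pi^2\,\mathbb E(1-\cos\omega_j)\le5(1-|f_j(t)|).$$
Put
$$V_j:=(\omega_j-\mathbb E\omega_j)/t,\qquad V:=\sum V_j,\qquad S:=\sum\xi_j-V.$$
We have $\mathbb EV^2\le5\psi(t)/t^2\le\frac52$, so that $\mathbb ES^2\le7$ and $\mathbb P(|S|\le4)\ge\frac12$. The variable $S$ takes its values in a translate of $(2\pi/t)\mathbb Z$, which has at most $3t$ points in $[-4,4]$. Hence
$$Q(S,0)\ge1/(6t).\tag{13}$$

Next we build a quadratic part which equals $-V$ on an event of probability of order
$$q:=\frac1{40}\cdot\frac{\delta^2t^2}{\delta^2t^2+\psi(t)}.$$
(A rare observation is used for a similar purpose by Schein (2026), Section 9.) Let $X_j:=(\xi_j,\eta_j,\eta_j')$ have independent coordinates, where $\eta_j$ and $\eta_j'$ are Bernoulli variables with means $q/n$ and $1/n$. The variable $\zeta_j:=(1-n\eta_j')/(n-1)$ has mean zero and variance $1/(n-1)$. Define
$$u_{jk}:=(\eta_k-q/n)(V_j+V_k\zeta_j),\qquad\mathbb T:=\sum_j\xi_j-\frac1{1-q}\sum_{j\ne k}u_{jk}.$$
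Each $u_{jk}$ has mean zero both in $X_j$ and in $X_k$. So $\mathbb T$ is a U-statistic of order 2 with $T_j=\xi_j$. It is symmetric when the $F_j$, and with them the $\theta_j$, are equal. Moreover
$$\Delta^2\le8\sum_{j\ne k}\mathbb Eu_{jk}^2\le\frac{8q}n\sum_{j\ne k}\Big(\mathbb EV_j^2+\frac{\mathbb EV_k^2}{n-1}\Big)=8q\,\mathbb EV^2\le\delta^2.$$

Consider the event that all $\eta_j'$ vanish and exactly one $\eta_k$ equals 1. It is independent of $S$, and its probability is
$$(1-1/n)^n\,q\,(1-q/n)^{n-1}\ge q/8.$$
On this event $\sum_{j:j\ne k}(V_j+V_k\zeta_j)=V$ for every $k$. Therefore $\sum_{j\ne k}u_{jk}=(1-q)V$, that is, $\mathbb T=S$. By (13),
$$Q(\mathbb T,0)\ge\frac q{48t}=\frac1{1920}\cdot\frac{\delta^2t}{\delta^2t^2+\psi(t)}.$$
It remains to choose $t$ so that the supremum in (2) is nearly attained. □

*Proof of Proposition 1.4.* Let $\varepsilon:=(\delta/n)^{2/3}$ and $W:=\sum\xi_j$, with $\xi_j$ as before. Since $\mathbb P(|W|\le2)\ge\frac34$, there is an $x$ with $p:=\mathbb P(x\le W\le x+\varepsilon)\ge\varepsilon/8$. Attach to $\xi_j$ an independent symmetric sign $\eta_j$ and an independent Bernoulli variable $\eta_j'$ with mean $(\varepsilon/(8p))^{1/n}$. Put
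$$\mathbb T:=W-(W-x)\,I\{x\le W\le x+\varepsilon\}\prod_j\eta_j\eta_j'.$$
Because of the signs, the second term is a Hoeffding component of order $n$. Thus $\Delta^2\le\binom n2\varepsilon^3/8\le\delta^2$, while $\mathbb P(\mathbb T=x)\ge\varepsilon/16$. In the normal case (8) gives $\Pi(\delta)\ll\delta n^{-1/2}$ for $\delta\le n^{-1/2}$, which proves the last claim. □

### 2.3 Resampling and linearization

We shall compare $\mathbb T$ with a statistic that is conditionally a sum of independent variables. As in Bentkus, Bloznelis and Götze (1996) and Alberink and Bentkus (1999), we linearize in a random set of coordinates. As in Bentkus, Götze and van Zwet (1997), the amount of smoothing depends on the data. The new step is to double the random set repeatedly, and to control by (12) the *square root* of the smoothed density. The errors then add up, and no constant factor is lost at each doubling.

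Let $\mu_j$ be the law of $X_j$, and let $X'$ be an independent copy of $X=(X_1,\dots,X_n)$. Let $B$ be a random set containing each index with probability $p$, independently of everything else. The sample $Z$ with $Z_j=X_j'$ for $j\in B$ and $Z_j=X_j$ otherwise is called a *$p$-resample* of $X$.

Fix versions of the functions $T_A$, and take $\mathbb T$ to be their sum everywhere. Write $x^{j,u}$ for the point $x$ with its $j$th coordinate replaced by $u$. Define
$$\ell_x(z):=\mathbb T(x)+\sum_j\big(\mathbb T(x^{j,z_j})-\mathbb T(x)\big),\qquad m_{x,j}(u):=\sum_{A\ni j,\,|A|\ge2}T_A(x^{j,u}).$$
Then, with a number $c(x)$ not depending on $z$,
$$\ell_x(z)=c(x)+\sum_j\big(T_j(z_j)+m_{x,j}(z_j)\big).\tag{14}$$
We regard $m_x:=(m_{x,j})_j$ as an element of the Hilbert space $\bigoplus_jL^2(\mu_j)$, with norm $\|\cdot\|$.

**Lemma 2.4.** *If $Z$ is a $p$-resample of $X$, then*
$$\mathbb E\big(\mathbb T(Z)-\ell_X(Z)\big)^2\le4p^2\Delta^2,\qquad\mathbb E\|m_X\|^2\le2\Delta^2,\qquad\mathbb E\|m_X-m_Z\|^2\le4p\Delta^2.$$

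*Proof of Lemma 2.4.* Condition on $B$, and let $k:=|A\cap B|$. The contribution of $T_A$ to $\mathbb T(Z)-\ell_X(Z)$ is
$$T_A(Z)+(k-1)T_A(X)-\sum_{j\in A\cap B}T_A(X^{j,X_j'}).$$
It vanishes if $k\le1$. The terms that remain, for all $A$ together, depend on distinct subsets of the $2n$ variables $X_j,X_j'$, and so they are orthogonal. For $k\ge2$ the displayed expression has mean square
$$(k^2-k+2)\,\mathbb ET_A^2\le2k(k-1)\,\mathbb ET_A^2.$$
Since $\mathbb E\,k(k-1)=p^2|A|(|A|-1)$, the first bound follows.

By orthogonality again, $\mathbb E\|m_X\|^2=\sum_{|A|\ge2}|A|\,\mathbb ET_A^2\le2\Delta^2$, and
$$\mathbb E\|m_X-m_Z\|^2=\sum_{|A|\ge2}\sum_{j\in A}2\,\mathbb P\big((A\setminus\{j\})\cap B\ne\emptyset\big)\,\mathbb ET_A^2\le4p\Delta^2.\qquad\square$$

By a *test function* we mean a non-negative function $\kappa(v)=\int\hat\kappa(t)e\{tv\}\,dt$, where $\hat\kappa$ is complex-valued, infinitely differentiable and of compact support. Fix $y\in\mathbb R$ and $\gamma\in\{0,1\}$; the value $\gamma=1$ is needed only for Theorem 1.3. With $Z$ a $p$-resample of $X$, put
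$$\rho:=1+\|m_X\|^2/\delta^2,\qquad G(p):=\frac a2\,\mathbb E\,\rho^{-\gamma}\kappa\Big(\frac{a(\ell_X(Z)-y)}{2\rho}\Big).$$
For $p=0$ we have $\ell_X(Z)=\mathbb T$. For $p=1$ the samples $X$ and $Z$ are independent, and in this case we write $\chi(t):=\mathbb E(e\{t\ell_X(Z)\}\,|\,X)$.

**Lemma 2.5.** *Assume (9), and let $\hat\kappa$ vanish outside $[-1,1]$. Then*
$$\big|G(0)^{1/2}-G(1)^{1/2}\big|\ll_\kappa\Delta/\delta.\tag{15}$$
*Furthermore,*
$$G(1)=\mathbb E\int\rho^{1-\gamma}\hat\kappa(2\rho t/a)\,e\{-ty\}\chi(t)\,dt,\tag{16}$$
*and $|\chi(t)|\ll\exp\{-\psi(t)/8\}$ whenever $2\rho|t|\le a$.*

*Proof of Lemma 2.5.* Let $0<p\le\frac12$. Take a $p/(1-p)$-resample $Y$ of $X$ and then, with fresh randomness, a $p$-resample $Z$ of $Y$. The pair $(X,Z)$ is distributed as a sample and its $2p$-resample.

Write $\mathbb E_*$ for the expectation given $X$ and $Y$. Under $\mathbb E_*$ the $Z_j$ are independent: $Z_j$ equals $Y_j$ with probability $1-p$, and is drawn from $\mu_j$ otherwise. For *every* real $\theta$ set
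$$\ell_\theta:=(1-\theta)\ell_X+\theta\ell_Y,\qquad m_\theta:=(1-\theta)m_X+\theta m_Y,\qquad\rho_\theta:=1+\|m_\theta\|^2/\delta^2,$$
$$h(\theta):=\frac a2\,\rho_\theta^{-\gamma}\,\mathbb E_*\kappa\Big(\frac{a(\ell_\theta(Z)-y)}{2\rho_\theta}\Big).$$
Then $h\ge0$, $\mathbb Eh(0)=G(2p)$ and $\mathbb Eh(1)=G(p)$. By the definition of $\kappa$,
$$h(\theta)=\int w_\theta(t)\,e\{-ty\}\,\chi_\theta(t)\,dt,\tag{17}$$
where
$$w_\theta(t):=\rho_\theta^{1-\gamma}\hat\kappa(2\rho_\theta t/a),\qquad\chi_\theta(t):=\mathbb E_*e\{t\ell_\theta(Z)\}.$$

We are going to estimate $h''$ in terms of
$$d_1:=\|m_Y-m_X\|/\delta,\qquad d_2:=\big(\mathbb E_*(\ell_Y(Z)-\ell_X(Z))^2\big)^{1/2}.$$
Lemma 2.4 bounds $d_1$ directly. It also bounds $d_2$, once both linearizations are compared with $\mathbb T(Z)$. We get
$$\mathbb Ed_1^2\le8p\Delta^2/\delta^2,\qquad\mathbb Ed_2^2\le36p^2\Delta^2.\tag{18}$$

The function $w_\theta(t)$ and its derivatives vanish unless $2\rho_\theta|t|\le a$, so we consider only such $t$. For these, (10) gives
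$$t^2\|m_\theta\|^2\le\delta^2\rho_\theta t^2\le\tfrac12a\delta^2|t|\le\tfrac12\psi(t)+\tfrac14.\tag{19}$$

First we look at $\chi_\theta$. By (14), under $\mathbb E_*$ the variable $t\ell_\theta(Z)$ is a constant plus the sum of the independent variables $L_j:=t(T_j+m_{\theta,j})(Z_j)$. With $g_j:=\int e\{t(T_j+m_{\theta,j})\}\,d\mu_j$ we have $|\mathbb E_*e\{L_j\}|\le1-p+p|g_j|$. By (6),
$$1-|f_j(t)|\le2(1-|g_j|)+t^2\int m_{\theta,j}^2\,d\mu_j.$$
Together with (19) this shows that
$$\sum_j\big(1-|\mathbb E_*e\{L_j\}|\big)\ge\tfrac12p\big(\psi(t)-t^2\|m_\theta\|^2\big)\ge\tfrac14p\psi(t)-\tfrac18.\tag{20}$$
The difference $H:=\ell_Y(Z)-\ell_X(Z)$ is also a sum of functions of the separate $Z_j$. Lemma 2.3 therefore yields
$$|\partial_\theta^r\chi_\theta(t)|\ll(|t|d_2)^r\exp\{-p\psi(t)/8\},\qquad r=0,1,2.\tag{21}$$

Next we look at $w_\theta$. For $v\ge1$ and $r\le2$, the $r$th derivative of $v\mapsto v^{1-\gamma}\hat\kappa(2vt/a)$ has modulus $\ll_\kappa v^{1-r}$. Also $|\partial_\theta\rho_\theta|\le2\rho_\theta^{1/2}d_1$ and $\partial_\theta^2\rho_\theta=2d_1^2$. Hence
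$$|\partial_\theta^rw_\theta(t)|\ll_\kappa\rho_\theta^{1-r/2}d_1^r,\qquad r=0,1,2.\tag{22}$$

Since $d_1$ and $d_2$ are almost surely finite, we may differentiate (17) twice under the integral sign. Note that $\rho_\theta t^2\exp\{-p\psi(t)/16\}\ll1/(p\delta^2)$ by (19). Thus (21) and (22) give, uniformly in $\theta\in\mathbb R$,
$$|h''(\theta)|\ll_\kappa\int_{2\rho_\theta|t|\le a}(d_1^2+\rho_\theta t^2d_2^2)\exp\{-p\psi(t)/8\}\,dt\ll\Big(d_1^2+\frac{d_2^2}{p\delta^2}\Big)J(p).$$
The triangle inequality in $L^2$, followed by (12) and (18), now gives
$$\big|G(p)^{1/2}-G(2p)^{1/2}\big|^2\le\mathbb E\big|h(1)^{1/2}-h(0)^{1/2}\big|^2\ll_\kappa pJ(p)\,\Delta^2/\delta^2.$$

We take square roots, sum over $p=2^{-l}$, $l\ge1$, and apply (11). Since $\kappa$ is bounded and a $p$-resample differs from $X$ with probability at most $np$, we have $G(p)\to G(0)$ as $p\to0$. This proves (15).

Finally, (16) is obtained in the same way as (17). The bound for $\chi$ follows from (19) and (20), applied with $\theta=0$ and $p=1$. □

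### 2.4 Proofs of Theorem 1.2 (ii) and Theorem 1.1

Let $\hat\kappa_0$ be the convolution square of a smooth even probability density supported in $[-\frac12,\frac12]$. The corresponding $\kappa_0$ is a test function, and $\kappa_0(v)\ge\cos1>\frac12$ for $|v|\le1$.

*Proof of Theorem 1.2 (ii).* We may assume that $\Pi(\delta)\le\frac12$. Apply Lemma 2.5 with $a:=1/(2\Pi(\delta))$, $\kappa=\kappa_0$ and $\gamma=0$. By Lemma 2.4 we have $\mathbb E\rho\le3$, so (16) and (11) give $G(1)\ll J(1)\ll1$. By (15) also $G(0)\ll1$. As $\rho\ge1$,
$$\tfrac14a\,\mathbb P(|\mathbb T-y|\le2/a)\le G(0)\ll1$$
for every $y$. Covering an interval of length $\lambda$ by intervals of length $4/a$, we obtain $Q(\mathbb T,\lambda)\ll\lambda+1/a$, as required.

For (4) it remains to note that $\delta\le1$ implies $\operatorname{var}\mathbb T\le2$. Then $\mathbb P(|\mathbb T|\le2)\ge\frac12$, and so $Q(\mathbb T,\lambda)\ge\lambda/10$ for $\lambda\le1$. Thus the statistic of part (i) attains (4) for all these $\lambda$ at once. □

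*Proof of Theorem 1.1.* Let each $F_j$ be the law of $n^{-1/2}\xi$. Then $\Pi_n=\Pi(n^{-1/2})$, and $n^{1/2}\beta_0$ depends only on the law of $\xi$. Also $2n\Delta^2\le\tilde\Delta_2^2\le4n\Delta^2$.

For the lower bound, use the example of Theorem 1.2 (i) with $\delta=\frac12n^{-1/2}$, and the inequality $Q(\mathbb T,\lambda)\ge\lambda/10$. For the upper bound, use part (ii) with $\delta=\max\{n^{-1/2},\beta_0\}$. In both cases (7) compares $\Pi(\delta)$ with $\Pi_n$. □

### 2.5 Proof of Theorem 1.3

If $\mathbb T$ has an atom at $x_0$, then $x\mapsto\mathbb P(x\le\mathbb T\le x+\lambda)$ exceeds its right limit at $x_0$ by the mass of that atom. By Theorem 1.2 (i) and the continuity of $\varphi$, the left side of (5) is therefore at least $\Pi(\delta)/(4000\lambda)$. This proves necessity.

Now suppose that $\lambda/\Pi(\delta)\to\infty$. Take any sequences $\mathbb T\in\mathcal C(F,\delta)$ and $y\in\mathbb R$. Passing to a subsequence, we may assume that $\varphi(y)$ tends to a limit $c$. Since $\varphi$ is uniformly continuous, it suffices to show that
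$$\lambda^{-1}\mathbb P(|U|\le1)\to c,\qquad\text{where }U:=2(\mathbb T-y)/\lambda.\tag{23}$$
By (7) we can choose $M\to\infty$ so slowly that $\Pi(M\delta)/\lambda\to0$. Let $\rho:=1+\|m_X\|^2/(M\delta)^2$, so that $\mathbb E|\rho-1|\to0$ by Lemma 2.4. For $\gamma=0,1$ define measures on the line by
$$\nu_\gamma(E):=2\lambda^{-1}\,\mathbb E\,\rho^{-\gamma}I\{U/\rho\in E\}.$$
We claim that, for every test function $\kappa$,
$$\int\kappa\,d\nu_\gamma\to c\int\kappa(v)\,dv.\tag{24}$$

Let $\hat\kappa$ vanish outside $[-b,b]$. We apply Lemma 2.5 to the test function $\kappa(\cdot/b)$, with $a:=4b/\lambda$ and with $M\delta$ in place of $\delta$. Condition (9) holds for large $n$. We have
$$G(0)=b\int\kappa\,d\nu_\gamma,\qquad G(1)=b\,\mathbb E\int\rho^{1-\gamma}\hat\kappa(\lambda\rho t/2)\,e\{-ty\}\chi(t)\,dt,$$
and the square roots of these two numbers differ by $O(1/M)$.

To evaluate $G(1)$, fix $K\ge1$. By Lemma 2.4 with $p=1$,
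$$\mathbb E|\chi(t)-\mathbb E\,e\{t\mathbb T_1\}|\le|t|\,\mathbb E|\ell_X(Z)-\mathbb T_1(Z)|\le3|t|\delta.$$
So the range $|t|\le K$ contributes
$$b\,\hat\kappa(0)\int_{-K}^Ke\{-ty\}\exp\{-t^2/2\}\,dt+o(1).$$
For $1/\beta_0\le|t|\le a$ we use (10) with the largest value of $a$ allowed by (9). In view of (7),
$$\psi(t)+\tfrac12\ge\frac{(M\delta)^2}{2\beta_0\Pi(M\delta)}\ge\min\Big\{\frac{M^2}2,\frac1{12\beta_0}\Big\}\to\infty.$$
Together with (3), this shows that $\psi(t)\ge K^2/6$ for $K\le|t|\le a$ and large $n$. The contribution of this range is therefore $\ll_\kappa\exp\{-K^2/96\}J(1)$, and $J(1)\ll1$. Letting $K\to\infty$ we get $G(1)\to2\pi b\,\hat\kappa(0)\,c=bc\int\kappa$, which proves (24).

We pass to intervals by a standard argument (cf. Breiman (1968), Chapter 10). For each real $\tau$, both $\kappa_0(v)(1+\cos\tau v)$ and $\kappa_0(v)(1+\sin\tau v)$ are test functions. By (24) and the continuity theorem, the finite measures $\kappa_0\,d\nu_\gamma$ converge weakly to $c\,\kappa_0(v)\,dv$. Hence $\nu_\gamma([-r,r])\to2rc$ for $0<r\le1$ and $\gamma=0,1$.

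Finally, for $0<\varepsilon<1$,
$$\big(1-\varepsilon^{-1}+\varepsilon^{-1}\rho^{-1}\big)\,I\{|U|\le(1-\varepsilon)\rho\}\ \le\ I\{|U|\le1\}\ \le\ I\{|U|\le\rho\}.$$
Indeed, the first factor is at most 1, and it is negative if $(1-\varepsilon)\rho>1$. Taking expectations, we see that all limit points of the sequence in (23) lie between $(1-\varepsilon)c$ and $c$. Since $\varepsilon$ is arbitrary, (23) follows. □

## 3 Applications

### 3.1 Lattice laws and Cramér's condition

In the setting of Theorem 1.1 we always have $1/(2n)\le\Pi_n\ll_\xi n^{-1/2}$, by the choice $u=n^{1/2}$ and by (7). The two ends of this range can be characterized.

**Corollary 3.1.** *Let $\xi$ have mean zero and variance one.*

*(a) If $\xi$ is lattice, then $Q_n(0)\asymp_\xi n^{-1/2}$. Otherwise $Q_n(0)=o(n^{-1/2})$.*

*(b) $Q_n(0)=O(n^{-1})$ if and only if $\limsup_{u\to\infty}|f(u)|<1$.*

*Proof of Corollary 3.1.* By Theorem 1.1 we may replace $Q_n(0)$ by $\Pi_n$. In the lattice case $|f(u_0)|=1$ for some $u_0\ge1$, and so $\Pi_n\ge n^{-1/2}/u_0$. Otherwise, for each $K$ there is a $c_K>0$ with $1-|f(u)|\ge c_Ku^2$ on $[0,K]$. Then
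$$n^{1/2}\Pi_n\le\max\{c_K^{-1}n^{-1/2},K^{-1}\},$$
which proves (a).

Cramér's condition gives $\psi(t)\gg_\xi\min\{t^2,n\}$, and then (8) gives $\Pi_n=O(n^{-1})$. Suppose that the condition fails. By (a) we may assume that $\xi$ is non-lattice. There are $u_l\to\infty$ with $0<\varepsilon_l:=1-|f(u_l)|\to0$. Taking for $n$ the integer part of $u_l^2/\varepsilon_l$, we get $n\Pi_n\ge n^{1/2}/(2u_l)\to\infty$. □

### 3.2 Laws with finitely many atoms

In this subsection $\|v\|$ is the distance, in the maximum norm, from a number or vector $v$ to the nearest integer point. A vector $\alpha\in\mathbb R^d$ is *badly approximable* if $\|q\alpha\|\ge cq^{-1/d}$ for some $c>0$ and all integers $q\ge1$. An example is given by $\alpha_r=2^{r/(d+1)}$, $1\le r\le d$; see Schmidt (1980), Chapter II.

**Corollary 3.2.** *Let $d\ge1$ and let $\alpha\in\mathbb R^d$ be badly approximable. Let $\xi$ have mean zero, variance one and support $\{x,\,x+b,\,x+b\alpha_1,\dots,x+b\alpha_d\}$, where $b>0$. Then, for $0\le\lambda\le1$,*
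$$Q_n(\lambda)\asymp_\xi\lambda+n^{-1+1/(2d+2)},\qquad\text{whereas}\qquad Q(\mathbb T_1,\lambda)\ll_\xi\lambda+n^{-1}.$$

Thus $\beta$ in (1) cannot be replaced by $Q(\mathbb T_1,\lambda)$. For large $d$, a quadratic part of variance $O(n^{-1})$ brings the concentration back almost to the order $n^{-1/2}$.

*Proof of Corollary 3.2.* All constants may depend on $\xi$, and we may assume that $n$ is large. For $u\ge0$ let $v:=bu/(2\pi)$, and let $q$ be an integer nearest to $v$. With $\xi'$ an independent copy of $\xi$,
$$1-|f(u)|\asymp\mathbb E\big(1-\cos u(\xi-\xi')\big)\asymp\|v\|^2+\|v\alpha\|^2\asymp\|v\|^2+\|q\alpha\|^2.\tag{25}$$
Hence $1-|f(u)|\gg\min\{u^2,u^{-2/d}\}$.

Put $K:=n^{d/(2d+2)}$, so that $K^{2+2/d}=n$. The ratio in the definition of $\Pi_n$ is $\ll1/(nu)$ for $n^{-1/2}\le u\le1$. It is $\ll u^{1+2/d}/n$ for $1\le u\le K$, and at most $1/u$ for $u\ge K$. In all three cases it is $\ll1/K$.

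Conversely, Dirichlet's theorem provides $1\le q\le K$ with $\|q\alpha\|\ll K^{-1/d}$. Bad approximability forces $q\gg K$. By (25) the ratio at $u=2\pi q/b$ is $\gg1/K$. So $\Pi_n\asymp n^{-1/2}K^{-1}$, and Theorem 1.1 gives the first claim.

For the second claim we use Esseen's inequality (Petrov (1995), Lemma 1.16):
$$Q(\mathbb T_1,\lambda)\ll\max\{\lambda,n^{-1}\}\int_0^n|\mathbb E\,e\{t\mathbb T_1\}|\,dt.$$
By (25) the integral is $\ll\sum_{0\le q\le Cn^{1/2}}\exp\{-cn\|q\alpha\|^2\}$, with some $c,C>0$. Modulo $\mathbb Z^d$, the points $q\alpha$ in this sum have mutual distances $\gg n^{-1/(2d)}\ge n^{-1/2}$. The sum is therefore bounded. □

### 3.3 Regression weights

We end with a non-identically distributed case in which every summand is lattice. Let $K$ divide $n$, and let the design points $x_1,\dots,x_n$ take each of the values $1,\dots,K$ equally often. Put $\sigma^2:=\sum x_j^2\asymp nK^2$, and let $F_j$ be the symmetric law on $\{\pm x_j/\sigma\}$. This is the linear part of a slope estimator with errors $\pm1$. For $K=n$ it is also that of Wilcoxon's signed-rank statistic, viewed as a function of the signs.

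**Corollary 3.3.** *For these laws, $n^{-1/2}\le\delta\le1$ and $0\le\lambda\le1$,*
$$\sup_{\mathbb T\in\mathcal C(F,\delta)}Q(\mathbb T,\lambda)\ \asymp\ \lambda+\delta^2+K^{-1}n^{-1/2}.$$

*Proof of Corollary 3.3.* For $0\le u\le\pi/2$ we have
$$\sum_{l=1}^K\sin^2lu\gg\min\{K^3u^2,K\}.$$
This is clear for $K=1$. For $K\ge2$ and $u\le\pi/K$ it follows from the terms with $l\le K/2$. For $u\ge\pi/K$ it follows from $|\sum_l\cos2lu|\le1/\sin u\le K/2$.

Since $1-|\cos v|\ge\frac12\sin^2v$, we get $\psi(t)\gg\min\{t^2,n\}$ for $0\le t\le\pi\sigma/2$. By (8), $\Pi(\delta)\ll\delta^2+1/\sigma$. The reverse inequality follows from the choices $t=1$ and $t=\pi\sigma$ in (2), because $\psi(\pi\sigma)=0$.

Finally, $\beta_0\le\beta\le K/\sigma\ll\delta$. Theorem 1.2 (ii), applied with $\max\{\delta,\beta_0\}$, and (7) give the upper bound. Theorem 1.2 (i) and the inequality $Q(\mathbb T,\lambda)\ge\lambda/10$ give the lower bound. □
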